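\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathcal Z}
\newcommand{\bigO}{\mathcal O}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\argmin}{\operatorname*{argmin}}

\title{Zeroth-Order Global Optimization in Polynomial Time\\ for Analytic Functions with Low-Rank Hessian Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor-based proximal methods minimize a black-box function $f$ of $d$ variables by compressing its Gibbs density $\exp(-f/\delta)$ from few evaluations. We prove that this strategy can be carried out in polynomial time under a pointwise second-order condition. Let $f:[-1,1]^d\to[-1,1]$ be analytic and bounded by $M$ on a complex neighborhood of fixed width. Suppose that the variables can be split recursively so that each resulting off-diagonal block of the Hessian has rank at most $s$. Neither the splitting nor a formula for $f$ is given, and nothing is assumed about its local minimizers. We show that a point within $\varepsilon$ of the global minimum value can be computed, with high probability, from finite-precision function values in $(d\ln M/\varepsilon)^{\bigO(s)}$ bit operations. The same function values solve every proximal subproblem of $f$ globally. The algorithm finds a suitable splitting from the Hessian at one random point. It then performs one sweep of randomized cross approximation, which recovers the Gibbs density with small relative error at every point of the cube. Analyticity cannot be weakened to $C^\infty$ smoothness, even for $s=1$. Under standard complexity hypotheses, the exponent must be linear in $s$, and $1/\varepsilon$ cannot be replaced by $\ln(1/\varepsilon)$.
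\end{abstract}

\section{Introduction}
Finding a global minimizer of a nonconvex function from its values alone is a basic task in scientific computing. In general, its cost is exponential in the number of variables. A recent line of work \cite{osher,heaton,zhang} approaches it through the \emph{proximal operator}, which on $\Omega=[-1,1]^d$ is
\begin{equation}\label{eq:prox}
\prox_{tf}(x):=\argmin_{y\in\Omega}\phi(y),\qquad \phi(y)=f(y)+\frac1{2t}\norm{y-x}^2 .
\end{equation}
For a small $\delta>0$, the minimizer is replaced by the mean of a Gibbs measure,
\begin{equation}\label{eq:mean}
\prox^\delta_{tf}(x):=\frac{\int_\Omega y\,\psi(y)e^{-\norm{y-x}^2/(2t\delta)}dy}{\int_\Omega \psi(y)e^{-\norm{y-x}^2/(2t\delta)}dy},\qquad \psi:=\exp(-f/\delta).
\end{equation}

Zhang, Han, Chow, Osher and Schaeffer \cite{zhang} proposed compressing $\psi$ into a tensor train (TT) by cross approximation. The Gaussian factor in \eqref{eq:mean} is separable, so one compression serves all $x$ and $t$. Their algorithm, TT-IPP, solves benchmark problems with up to $100$ variables, and its observed cost grows almost linearly in $d$. Their convergence analysis assumes that the TT approximation is accurate. It bounds neither the rank required nor the cost of finding the approximation. The main question raised by the experiments therefore remains: \emph{for which black-box functions does this strategy provably avoid the curse of dimensionality?}

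There are three obstacles. First, the structure of $f$ must survive exponentiation at low temperature. Second, the minimizer may lie in a region of exponentially small volume, about which a bound in mean square or on most entries says nothing. Third, tensor ranks depend on how the variables are arranged, and a black box does not disclose a good arrangement.

We overcome these obstacles for analytic functions whose Hessian has off-diagonal blocks of rank at most $s$ along some unknown hierarchy of the variables. For each fixed $s$, the result is a fully polynomial randomized approximation scheme, with additive error, for global minimization and for all the problems \eqref{eq:prox}. The class contains the Griewank, Rastrigin, Rosenbrock and Zakharov functions tested in \cite{zhang}, as well as analytic objectives whose interaction graph has bounded treewidth. The Hessian condition is also necessary for $\psi$ to be compressible with pointwise relative accuracy at all temperatures (Proposition~\ref{prop:necessary}).

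\subsection{Prior work}
Monte Carlo estimates of \eqref{eq:mean} were introduced in \cite{osher,heaton}, and their convergence has since been studied in \cite{di,naldi,lauga}. Other TT-based optimizers include \cite{ttopt,chertkov}. We know of no result for these methods that bounds the cost of black-box global minimization polynomially in $d$ on a comparable nonconvex class.

Polynomial approximation schemes are known when the structure is given explicitly. Examples are quadratic programs with few negative eigenvalues \cite{vavasis}, certain functions of a few linear forms \cite{mittal}, and polynomial programs of bounded treewidth. The last result, due to Bienstock and Mu\~noz \cite{bienstock}, is the closest to ours. It allows constraints and has a smaller exponent, but it requires an explicit sparse formulation. Recent work gives exactly solvable sparse classes \cite{khajavirad} and semidefinite hierarchies for polynomials given in low-rank or compositional form \cite{balada1,balada2}. In the black-box setting, a sign condition on the mixed second derivatives suffices for global minimization \cite{bach}, and the Hessian has been used to uncover block separability \cite{herman}. Our condition restricts only ranks, and it does not posit any representation of $f$.

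Rohrbach, Dolgov, Grasedyck and Scheichl \cite{rohrbach} bounded the TT ranks, in $L^2$, of Gaussian densities whose precision matrix has low-rank off-diagonal blocks. Our hypothesis is the nonlinear form of theirs. The rank of the mixed Hessian is also a classical lower bound in continuous communication complexity \cite{abelson,blanc}. TT cross approximation originates in \cite{ttcross}. The error bounds of \cite{savostyanov,qin} depend on the quality of the pivots and do not provide an efficient way to find good ones. Query learning of low-rank models \cite{beimel,golowich} uses counterexamples or controls the error under a distribution. For ridge functions, recovery suffers from the curse of dimensionality under finite smoothness \cite{doerr}, whereas Zaitseva, Malykhin and Ryutin \cite{zaitseva} showed that analyticity and accurate evaluations remove the curse. We use analyticity for the same purpose.

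\subsection{Contributions and organization}
Our contributions are as follows.
\begin{enumerate}
\item Global minimization and all proximal subproblems are solved in polynomial time from function values, for analytic functions with Hessian blocks of bounded rank along an unknown tree (Theorem~\ref{thm:main}).
\item For the same class, the Gibbs density at any inverse polynomial temperature is recovered in polynomial time, with small relative error at every point (Theorem~\ref{thm:gibbs}).
\item Lower bounds show that Sobolev smoothness is insufficient, and that the dependence on the parameters has essentially the right form (Proposition~\ref{prop:lower}).
\end{enumerate}

Section~\ref{sec:main} states the assumptions and the main theorems, and Section~\ref{sec:tools} collects tools. Section~\ref{sec:rank} derives low rank from the Hessian condition. Section~\ref{sec:alg} presents the two algorithms, one for the tree and one for the tensor. Section~\ref{sec:complexity} proves the main theorems and states the lower bounds. Section~\ref{sec:concl} discusses limitations.

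\section{Problem setting and main results}\label{sec:main}
Let $d\ge2$ and $[d]=\{1,\dots,d\}$. We write $B[I,J]$ for a submatrix of $B$, and $\sigma_j(B)$ for its $j$th singular value, which is zero if $j>\rank B$. The constants $c$ and $C$, and those in $\bigO(\cdot)$, are absolute. Let $U_\rho:=\{z\in\C:\operatorname{dist}(z,[-1,1])<\rho\}$.

\begin{definition}
A \emph{dimension tree} is a rooted binary tree of nonempty subsets of $[d]$. Its root is $[d]$, its leaves are the singletons, and every node that is not a leaf is the disjoint union of its two children. A function has \emph{separation rank} at most $r$ across $A\subset[d]$ if it equals $\sum_{i=1}^ra_i(x_A)b_i(x_{A^c})$ with continuous factors.
\end{definition}

\begin{assumption}\label{as:analytic}
The function $f:\Omega\to[-1,1]$ extends holomorphically to $U_\rho^d$ with $|f|\le M$ there, where $0<\rho\le1$ and $M\ge3$.
\end{assumption}
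\begin{assumption}\label{as:rank}
For an integer $1\le s\le d$, there is a dimension tree such that $\rank\nabla^2f(x)[A,A^c]\le s$ for all its nodes $A$ and all $x\in\Omega$.
\end{assumption}

Only $\ln M$ enters the bounds, so $M$ may be exponential in $d$. Assumption~\ref{as:rank} holds with $s=w+1$ if the interaction graph of $f$ has treewidth $w$. Adding any function of $l$ sums or products of univariate functions increases $s$ by at most $l$, and composing $f$ with a scalar function increases it by at most one. The four benchmarks named above have $s=1$, and they satisfy Assumption~\ref{as:analytic} with $\ln M=\bigO(d)$ after a rescaling polynomial in $d$.

The assumption does not supply a low-dimensional state for dynamic programming. For example, let $f=\sum_{i=1}^lx_ib^i$ with $b=\sum_{j=1}^ly_jx_0^j$. Every first derivative other than $f_{x_0}$ is a function of $x_0$, $b$ and $\sum_iix_ib^{i-1}$, so $s\le3$. Nevertheless, the function $f(x,\cdot)$ generically determines all of $x$, and $f(\cdot,y)$ determines all of $y$.

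An algorithm knows $d,s,\rho$ and $M$, but not the tree. It may request $f(x)$ at a rational point $x\in\Omega$ with error at most $2^{-b}$, and the error may be adversarial. \emph{Cost} means bit operations, including the bits of all queries and answers. All parameters are taken to be integers or their reciprocals. We fix an even integer $\omega\in[e^{20/\rho},2e^{20/\rho}]$.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:analytic} and~\ref{as:rank} hold, and let $\varepsilon,\gamma\in(0,1/3]$. There is a randomized algorithm of cost
\begin{equation}\label{eq:cost}
\left(\frac{d\,\omega\,\ln M\,\ln(1/\gamma)}{\varepsilon}\right)^{\bigO(s)}
\end{equation}
for which both of the following hold with probability at least $1-\gamma$.
\begin{enumerate}
\item It returns $\hat x\in\Omega$ with $f(\hat x)\le\min_\Omega f+\varepsilon$.
\item For every rational $x\in\R^d$ and $t>0$, it can then return $\hat y\in\Omega$ with $\phi(\hat y)\le\min_\Omega\phi+\varepsilon$, without evaluating $f$ again. This costs \eqref{eq:cost} times a polynomial in the length of $(x,t)$.
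\end{enumerate}
\end{theorem}

The proof passes through the Gibbs density. Divide $[-1,1]$ into $n$ equal closed intervals, and let $\Z$ be the set of their midpoints. The \emph{cell} of $z\in\Z^d$ is the corresponding product of intervals. A \emph{tree tensor} $\hat\psi:\Z^d\to\R$ is computed along a dimension tree. Leaf $i$ holds the unit vector of $\R^\Z$ indexed by $z_i$, every other node applies a bilinear map to the vectors of its children, and the root holds $\hat\psi(z)$. A TT is the case in which the nodes are the singletons and the sets $\{1,\dots,i\}$. Placing arbitrary vectors $w_i$ at the leaves gives
\begin{equation}\label{eq:contract}
\sum_{z\in\Z^d}\hat\psi(z)\prod_{i=1}^dw_i(z_i)
\end{equation}
in time polynomial in the size of the representation.

\begin{theorem}\label{thm:gibbs}
Suppose Assumptions~\ref{as:analytic} and~\ref{as:rank} hold. Let $\delta,\theta,\gamma\in(0,1/3]$ and $Q:=d\omega\ln M\ln(1/\gamma)/(\delta\theta)$. At cost $Q^{\bigO(s)}$, one can compute a tree tensor $\hat\psi$ such that, with probability at least $1-\gamma$,
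\begin{equation}\label{eq:relative}
|\hat\psi(z)-\psi(y)|\le\theta\,\psi(y)\qquad\text{for all $z\in\Z^d$ and all $y$ in the cell of $z$.}
\end{equation}
\end{theorem}

By \eqref{eq:relative}, replacing $\psi$ by the piecewise constant function $\hat\psi$ changes the normalized density in \eqref{eq:mean} by a factor within $1\pm3\theta$. Hence it changes each coordinate of $\prox_{tf}^\delta(x)$ by at most $3\theta$, simultaneously for all $x$ and $t$.

\section{Analytic functions and maximal volume}\label{sec:tools}
Put $U:=U_{\rho/2}$ and $q:=1-1/\omega$. The first lemma transfers the problem to a disc, using a truncated conformal map in the manner of \cite{hale}. It also bounds the gradient in terms of $\ln M$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] There is a polynomial $\chi$ that maps the closed unit disc into $U$ and maps $[-q,q]$ onto $[-1,1]$, with $0<\chi'\le\omega$ on $[-q,q]$.
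\item[(ii)] Under Assumption~\ref{as:analytic}, $|\partial_if|\le\Lambda:=C(\ln M/\rho)^3$ on $\Omega$ for all $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:basic}.
\end{proof}

An analytic function that is very small on part of the cube is small on all of it. Such estimates are classical; see \cite{nsv}. We need one whose exponent degrades slowly with the dimension, and we obtain it from the ray argument of Brudnyi and Ganzburg \cite{brudnyi}.

\begin{lemma}\label{lem:small}
Let $h$ be holomorphic on $U^{l}$, where $l\le d$, with $|h|\le1$. Suppose $|h|\le\nu$ on a fraction at least $p>0$ of the volume of $[-1,1]^l$. Then
\[
\sup_{[-1,1]^l}|h|\le3\omega\,\nu^{\alpha(p)},\qquad\alpha(p):=\frac1{2\omega^2\ln(15\omega d/p)}.
\]
Consequently, a uniformly random $x\in[-1,1]^l$ satisfies $\sup_{[-1,1]^l}|h|\le3\omega|h(x)|^{\alpha(p)}$ with probability at least $1-p$.
\end{lemma}
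\begin{proof}
See Appendix~\ref{app:small}.
\end{proof}

We also use three forms of the maximal volume principle.

\begin{lemma}\label{lem:vol}
\begin{enumerate}
\item[(i)] \cite{gtz} If a real or complex matrix $B$ has at most $d$ rows and $\sigma_j(B)>0$, then some set $X$ of $j$ rows satisfies $\sigma_j(B[X,:])\ge\sigma_j(B)/d$.
\item[(ii)] \cite{gt} Let $B[I,J]$ have the largest absolute determinant among the submatrices of order $\min\{s,\rank B\}$. Then the entries of $B-B[:,J]B[I,J]^{-1}B[I,:]$ are at most $(s+1)\sigma_{s+1}(B)$ in absolute value.
\item[(iii)] Suppose the rows $B_a$ of a rational matrix lie within distance $\nu$ of an $r$-dimensional subspace. In polynomial time, one can find a set $J$ of at most $r$ rows and coefficients $|c_{aj}|\le2$ such that $\|B_a-\sum_{j\in J}c_{aj}B_j\|\le2(r+1)\nu$ for all $a$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (iii) is a variant of \cite{gu}; see Appendix~\ref{app:vol}.
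\end{proof}

\section{Low-rank approximation of the Gibbs density}\label{sec:rank}
A matrix of low rank is determined by a few rows and columns, through the formula in Lemma~\ref{lem:vol}(ii). We use a nonlinear counterpart, in which matrix multiplication is replaced by the composition rule for generating functions from Hamiltonian mechanics.

\subsection{A nonlinear cross formula}
In this subsection, $x$ and $y$ denote two complementary groups of the $d$ variables. Fix $\Gamma\ge d$ and $j\ge0$. Let $h(x,y)$ be holomorphic on the polydisc of radius $1/\Gamma$ about $0$, and suppose that
\begin{equation}\label{eq:local}
|h|\le\Gamma\ \text{ and }\ \sigma_{j+1}(h_{xy})\le\kappa\ \text{ on this polydisc},\qquad\sigma_j(h_{xy}(0))\ge1/\Gamma .
\end{equation}
The last condition is void if $j=0$.

Call a map \emph{tame} if it is holomorphic and bounded by $\Gamma^c$ on the polydisc of radius $\Gamma^{-c}$ about its base point. By Cauchy's estimates, derivatives and compositions of tame maps are tame. If the inverse Jacobian of a tame map has norm at most $\Gamma^c$ at the base point, the contraction proof of the inverse function theorem shows that the map is injective on such a polydisc and has a tame inverse. We use these operations a bounded number of times, enlarging the absolute constant $c$ as needed. Factors polynomial in $d$ are absorbed because $\Gamma\ge d$.

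Applying Lemma~\ref{lem:vol}(i) twice, we can write $x=(u,x')$ and $y=(v,y')$ with $u,v\in\C^j$ and $\|h_{uv}(0)^{-1}\|\le d^2\Gamma$. For $\lambda=(\xi,\zeta)\in\C^j\times\C^j$, define
\[
\Phi(x,y;\lambda):=h(x,\zeta)-h(\xi,\zeta)+h(\xi,y),
\]
where $\xi$ and $\zeta$ are padded with zeros. At the origin, $\nabla_\lambda\Phi=0$, and $\nabla^2_\lambda\Phi$ has zero diagonal blocks and off-diagonal blocks $-h_{uv}(0)$ and $-h_{vu}(0)$. Hence $\Phi$ has a tame critical point $\lambda^*(x,y)=(\xi^*,\zeta^*)$ with $\lambda^*(0)=0$. Its critical value is
\[
F(x,y):=\Phi(x,y;\lambda^*(x,y)).
\]

\begin{lemma}\label{lem:cross}
Under \eqref{eq:local}, $|h-F|\le\Gamma^c\kappa$ on the polydisc of radius $\Gamma^{-c}$.
\end{lemma}
\begin{proof}
We show that $h$ and $F$ nearly solve the same Hamilton--Jacobi system, with the same data at $x'=0$.

Let $S:=h_{x'y'}-h_{x'v}h_{uv}^{-1}h_{uy'}$. Block elimination turns $h_{xy}$ into $\operatorname{diag}(h_{uv},S)$ by multiplication with tame matrices, so $\min\{\sigma_j(h_{uv}),\norm S\}\le\Gamma^c\kappa$. If the first term is ever the smaller one, then $\kappa\ge\Gamma^{-c}$, and the lemma follows from the tameness of $h$ and $F$. We may therefore assume $\norm S\le\Gamma^c\kappa$.

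The map $(x,v,y')\mapsto(x,h_u,y')$ has a tame inverse, so $h_{x'}=K(x,h_u,y')$ for a tame map $K(x,p,y')$. Differentiating this identity in $v$ and in $y'$ gives $K_{y'}=S$. With $\mathcal H(x,p):=K(x,p,0)$, it follows that
\begin{equation}\label{eq:hj}
\norm{h_{x'}-\mathcal H(x,h_u)}\le\Gamma^c\kappa,
\end{equation}
and the left side vanishes when $y'=0$. Since $\lambda^*$ is critical, $F_x(x,y)=h_x(x,\zeta^*)$. The padded point $\zeta^*$ has $y'=0$, so $F_{x'}=\mathcal H(x,F_u)$ exactly.

When $x'=0$, the equation $\nabla_\zeta\Phi=0$ reads $h_v(u,\zeta^*)=h_v(\xi^*,\zeta^*)$. Local injectivity gives $\xi^*=u$, and hence $F=h$. Thus $D:=h-F$ vanishes on $\{x'=0\}$. By \eqref{eq:hj},
\[
\norm{D_{x'}-BD_u}\le\Gamma^c\kappa,\qquad B:=\int_0^1\mathcal H_p(x,F_u+\tau D_u)\,d\tau,
\]
where $B$ is tame because $F_u(0)=h_u(0)$.

Given $(u,x',y)$, solve $\dot w=-B(w,\tau x',y)^{\mathsf T}x'$ for $\tau\in[0,1]$, with $w(1)=u$. The curve stays in the region where these estimates hold if $(u,x',y)$ lies in a smaller polydisc of radius $\Gamma^{-c}$. Along it,
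\[
\Big|\frac{d}{d\tau}D(w(\tau),\tau x',y)\Big|=\big|x'^{\mathsf T}(D_{x'}-BD_u)\big|\le\Gamma^c\kappa .
\]
Since $D$ vanishes at $\tau=0$, the claim follows.
\end{proof}

Let $T_L$ denote the truncation of a Taylor series to degree at most $L$ in $x$ and degree at most $L$ in $y$. It acts on $x$ and $y$ separately, so it does not increase separation rank. The next bound does not depend on the number of variables.

\begin{lemma}\label{lem:jet}
If $g$ is a polynomial of degree at most $k$, then $T_L(g\circ F)$ has separation rank at most $(k+1)(3L+3)^{2j}$ over $\C$.
\end{lemma}
\begin{proof}
For $j=0$, $F$ is a function of $x$ plus a function of $y$, and the claim is the binomial theorem.

For $j\ge1$, we use the Lagrange--Good formula \cite{good,aizenberg}. Let $G$ and $\beta=(\beta_1,\dots,\beta_l)$ be holomorphic near the closed polydisc of radius $\varrho$ in $\C^l$, with $|\beta_i|\le\varrho/2$. Then $\mu=\beta(\mu)$ has a unique solution $\mu^*$ there, and
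\begin{equation}\label{eq:good}
G(\mu^*)=\frac1{(2\pi\mathrm i)^l}\oint_{|\mu_i|=\varrho}\frac{G\det(I-\beta')}{\prod_i(\mu_i-\beta_i)}\,d\mu=\sum_{n\in\mathbb N^l}[\mu^n]\big\{G\,\beta^n\det(I-\beta')\big\}.
\end{equation}
Here $[\mu^n]$ extracts a Taylor coefficient. The sum is the geometric expansion of the integrand, so it converges uniformly in holomorphic parameters.

Take $\mu:=-\nabla_\lambda\Phi(0,0;\lambda)$ as a local coordinate in place of $\lambda$. The equation $\nabla_\lambda\Phi(x,y;\lambda)=0$ becomes $\mu=\beta:=(b,a)$, where
\[
b(\xi,y):=h_u(\xi,y)-h_u(\xi,0),\qquad a(x,\zeta):=h_v(x,\zeta)-h_v(0,\zeta).
\]
For small $(x,y)$, formula \eqref{eq:good} with $G=g(\Phi)$ represents $g(F)$. Write $\beta^n=b^{n_1}a^{n_2}$. Since $b$ vanishes at $y=0$ and $a$ vanishes at $x=0$, the truncation $T_L$ annihilates every term with $|n_1|>L$ or $|n_2|>L$.

Consider how a remaining term depends on $x$. The factor $g(\Phi)$ is a combination of the powers $h(x,\zeta)^i$, $0\le i\le k$, with coefficients depending only on $(\lambda,y)$. Moreover, $I-\beta'=-\nabla_\lambda^2\Phi\,(\partial\lambda/\partial\mu)$, and $x$ enters $\nabla_\lambda^2\Phi$ only through the added block $h_{vv}(x,\zeta)$. Hence $\det(I-\beta')$ is a combination of the minors $\Delta$ of that block, again with coefficients depending only on $(\lambda,y)$. There are at most $4^j$ minors, including the empty one. Finally, $[\mu^n]$ is a fixed combination of $\lambda$-derivatives at $0$ of order at most $2L$.

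By the Leibniz rule, every remaining term is therefore a combination, with coefficients depending only on $y$, of the functions
\[
x\mapsto\partial_\zeta^{e}\big[h(x,\zeta)^i\,a(x,\zeta)^{n_2}\,\Delta(x,\zeta)\big]_{\zeta=0},\qquad i\le k,\quad|n_2|\le L,\quad|e|\le2L,
\]
where $n_2,e\in\mathbb N^j$. Their number is at most $(k+1)(L+1)^j(2L+1)^j4^j\le(k+1)(3L+3)^{2j}$.
\end{proof}

\subsection{A rank bound on the whole cube}
The tree found by our algorithm will satisfy the Hessian condition only approximately. The next theorem allows for this, and it needs no lower bound on any singular value.

\begin{theorem}\label{thm:rank}
Suppose Assumption~\ref{as:analytic} holds. Let $g$ be a real polynomial of degree at most $k$ with $|g(w)|\le1$ for all complex $|w|\le M+2$. Let $1\le m\le12d$ and $0<\eta<1$, and put
\[
L:=\lceil2\omega\ln(16\omega^2/\eta)\rceil,\qquad r:=2(k+1)(3L+3)^{2m}.
\]
Let $A\subset[d]$ satisfy $\sigma_{m+1}(\nabla^2f[A,A^c])\le\kappa$ on $\Omega$, where
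\begin{equation}\label{eq:kappa}
\ln(1/\kappa)\ge(CL)^{m+1}\ln(d\omega M/\eta).
\end{equation}
Then $g\circ f$ is within $\eta$, uniformly on $\Omega$, of a real function of separation rank at most $r$ across $A$.
\end{theorem}
\begin{proof}
Let $h:=f\circ\chi$, with $\chi$ applied to each coordinate, and let $x,y$ be the variables in $A,A^c$. Then $|h|\le M$ on the unit polydisc. For a large constant $C_1$, put
\[
\kappa_0:=\frac{\eta}{d\omega^2M},\qquad\kappa_{i+1}:=\kappa_i^{C_1L}.
\]
For a suitable $C$, condition \eqref{eq:kappa} gives $\kappa\le\kappa_{m+1}^{9(m+1)}$.

First, we extend the hypothesis to complex points. On the polydisc of radius $1/2$ we have $\|h_{xy}\|\le4dM\le1/\kappa_0$. At its real points, $\sigma_{m+1}(h_{xy})\le\omega^2\kappa$ by Lemma~\ref{lem:basic}(i). Let $\Delta$ be $\kappa_0^{m+1}$ times a minor of $h_{xy}$ of order $m+1$. Then $|\Delta|\le1$ on this polydisc, and $|\Delta|\le\kappa$ at its real points.

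If $a,b$ are real and $\|a+\mathrm ib\|_\infty\le1/8$, then $\tau\mapsto\Delta(a+2\tau b)$ is bounded by $1$ on the upper half of the unit disc and by $\kappa$ on its diameter. The diameter has harmonic measure $1-\frac4\pi\arctan\frac12>\frac13$ at $\mathrm i/2$. Hence $|\Delta(a+\mathrm ib)|\le\kappa^{1/3}$. The product $\sigma_1\cdots\sigma_{m+1}$ is at most $d^{m+1}$ times the largest minor of order $m+1$. On the polydisc of radius $1/8$, we conclude that
\begin{equation}\label{eq:complex}
\sigma_{m+1}(h_{xy})\le d\kappa_0^{-1}\kappa^{1/(3m+3)}\le\kappa_{m+1}.
\end{equation}

Next, we find a gap in the singular values. Let $P_i$ be the closed polydisc of radius $i/(4\omega(m+1))$. Let $j\ge0$ be the least index such that $\sigma_{j+1}(h_{xy})\le\kappa_{j+1}$ on $P_{j+1}$. By \eqref{eq:complex}, $j\le m$. If $j\ge1$, minimality gives $z\in P_j$ with $\sigma_j(h_{xy}(z))>\kappa_j$. If $j=0$, take $z=0$. The polydisc of radius $\kappa_j$ about $z$ lies in $P_{j+1}$. Thus \eqref{eq:local} holds about $z$, with $\Gamma=1/\kappa_j$ and tolerance $\kappa_{j+1}=\Gamma^{-C_1L}$.

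Let $F$ be the corresponding critical value. Cauchy's estimate gives $|g'(w)|\le1$ for $|w|\le M+1$. By Lemma~\ref{lem:cross}, $|g\circ h-g\circ F|\le\Gamma^{c-C_1L}$ on the polydisc of radius $\Gamma^{-c}$ about $z$.

Finally, we expand about $z$. For $w\in[-q,q]^d$,
\[
\|w-z\|_\infty\le1-\frac3{4\omega}\le\Big(1-\frac1{2\omega}\Big)\Big(1-\frac1{4\omega}\Big).
\]
Since $|g\circ h|\le1$ on the polydisc of radius $1-1/(4\omega)$ about $z$, its Taylor component of bidegree $(i,i')$ is at most $(1-1/(2\omega))^{i+i'}$ at $w$. Therefore
\[
|g\circ h-T_L(g\circ h)|(w)\le8\omega^2e^{-L/(2\omega)}\le\eta/2 .
\]
Cauchy's estimate on the small polydisc gives, for $C_1$ large,
\[
|T_L(g\circ h)-T_L(g\circ F)|(w)\le(L+1)^2\,\Gamma^{2cL+c-C_1L}\le1/\Gamma\le\eta/2 .
\]
By Lemma~\ref{lem:jet}, the real part of $T_L(g\circ F)$ has separation rank at most $r$. Substituting the inverse of $\chi:[-q,q]\to[-1,1]$ in each coordinate completes the proof.
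\end{proof}

\section{Two algorithms}\label{sec:alg}
\subsection{The tree search algorithm}
Algorithm~\ref{alg:tree} adapts the splitting argument of Oum and Seymour \cite{oum} from exact ranks to singular values. It is applied to one approximate Hessian.

Given a symmetric matrix $H$ and a tolerance $\nu$, define a family $\mathcal W$ of subsets of $[d]$ as follows. Choose $I,J\subset[d]$ with $|I|=|J|\le s$ and $H[I,J]$ invertible or empty. Draw an arc $a\to b$ whenever
\[
\big|H[a,b]-H[a,J]H[I,J]^{-1}H[I,b]\big|>(s+1)\nu .
\]
For each set of at most $8s$ vertices, put into $\mathcal W$ the set of all vertices reachable from it, including itself. Do this for all $I,J$, and add the singletons. Then $|\mathcal W|\le d^{\bigO(s)}$.

\begin{algorithm}[ht]
\caption{Tree search}\label{alg:tree}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $s$ and a tolerance $\nu>0$.
\STATE Draw $x^0$ uniformly from $\Omega$.
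\STATE By finite differences, compute a rational symmetric $H$ with $\|H-\nabla^2f(x^0)\|\le\nu$.
\STATE Form $\mathcal W$, and start from the root $[d]$ at depth $0$.
\WHILE{some leaf $A$, at depth $i$, has $|A|\ge2$}
\STATE Find $W\in\mathcal W$ such that $A_1=A\cap W$ and $A_2=A\setminus W$ are nonempty and $\sigma_{12s+1}(H[A_l,A_l^c])\le(5d)^{i+3}\nu$ for $l=1,2$.\label{line:split}
\STATE Make $A_1$ and $A_2$ the children of $A$.
\ENDWHILE
\STATE \textbf{Output:} the dimension tree.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:tree}
Suppose Assumptions~\ref{as:analytic} and~\ref{as:rank} hold, and let $\kappa,\gamma\in(0,1/3]$. For a suitable $\nu$, Algorithm~\ref{alg:tree} has cost $d^{\bigO(s)}(\omega\ln M\ln(1/\gamma)\ln(1/\kappa))^{\bigO(1)}$. With probability at least $1-\gamma/2$, every node $A$ of its output satisfies $\sigma_{12s+1}(\nabla^2f[A,A^c])\le\kappa$ on all of $\Omega$.
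\end{theorem}
\begin{proof}
Put $m:=12s$. We first record two properties of $\mathcal W$. No arc leaves a reachable set $W$, so $H[W,W^c]$ is entrywise within $(s+1)\nu$ of a matrix of rank at most $s$. Hence
\begin{equation}\label{eq:W}
\sigma_{s+1}(H[W,W^c])\le d(s+1)\nu\le(5d)^2\nu\qquad\text{for all }W\in\mathcal W.
\end{equation}
Now let $W_0$ be a node of the tree in Assumption~\ref{as:rank}, so that $\sigma_{s+1}(H[W_0,W_0^c])\le\nu$. By Lemma~\ref{lem:vol}(ii), there are $I,J$ for which no arc leaves $W_0$. Thus, for every $X_1\subset W_0$ with $|X_1|\le8s$, some $W\in\mathcal W$ satisfies $X_1\subset W\subset W_0$.

Next, we show that Line~\ref{line:split} always succeeds. Let $\tau:=(5d)^{i+2}\nu$. By induction, $\sigma_{m+1}(H[A,A^c])\le\tau$. If $\sigma_m(H[A,A^c])\le5d\tau$, any singleton in $A$ may be split off, since this deletes one row and adds one column.

Otherwise, Lemma~\ref{lem:vol}(i) gives $X\subset A$ with $|X|=m$ and $\sigma_m(H[X,A^c])>5\tau$. Descend the tree of Assumption~\ref{as:rank}, always into a child containing at least half of the remaining elements of $X$. This leads to a node $W_0$ with $4s\le|X\cap W_0|\le8s$. Choose $W\in\mathcal W$ with $X\cap W_0\subset W\subset W_0$. Then $A_1$ and $A_2$ each contain at least $4s$ elements of $X$.

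Put $B_1:=A^c\cap W$ and $B_2:=A^c\setminus W$. By \eqref{eq:W} and symmetry, both $H[A_1,W^c]$ and $H[A_2,W]$ have $\sigma_{s+1}\le\tau$. So do their submatrices $H[A_1,B_2]$ and $H[A_2,B_1]$. Also $\sigma_{4s}(H[A_2,A^c])>5\tau$. Weyl's inequality $\sigma_{a+b-1}(B+B')\le\sigma_a(B)+\sigma_b(B')$ now gives
\[
\sigma_{3s}(H[A_2,B_2])>4\tau,\qquad\sigma_{14s+1}\big(\operatorname{diag}(H[A_1,B_1],H[A_2,B_2])\big)\le3\tau .
\]
Hence $H[A_1,B_1]$ has at most $11s$ singular values above $3\tau$. Since $A_1^c=B_1\cup W^c$, Weyl's inequality yields $\sigma_{12s+1}(H[A_1,A_1^c])\le4\tau$. The same argument applies to $A_2$, so the split is admissible.

It remains to pass from $x^0$ to the whole cube. The depth is less than $d$, so every output node satisfies
\[
\sigma_{m+1}(\nabla^2f(x^0)[A,A^c])\le\nu':=2(5d)^{d+1}\nu .
\]
On $U^d$ we have $\|\nabla^2f\|\le\Gamma_0:=8dM/\rho^2$. The Hessian has at most $4^d$ minors of order $m+1$. Divide each by $\Gamma_0^{m+1}$, and apply the last part of Lemma~\ref{lem:small} with $p=4^{-d}\gamma/2$. With probability at least $1-\gamma/2$, its conclusion holds for all of them at $x^0$. The normalized minors of an output block are at most $\nu'$ at $x^0$. On $\Omega$, we therefore have
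\[
\sigma_{m+1}(\nabla^2f[A,A^c])\le d\,\Gamma_0\big(3\omega(\nu')^{\alpha(p)}\big)^{1/(m+1)}.
\]
This is at most $\kappa$ for a choice of $\nu$ with $\ln(1/\nu)$ polynomial in $d$, $\omega$, $\ln M$, $\ln(1/\gamma)$ and $\ln(1/\kappa)$.

The third derivatives of $f$ are at most $6M/\rho^3$ on $\Omega$. One-sided differences therefore give $H$ from $\bigO(d^2)$ evaluations, using $\bigO(\ln(dM/(\rho\nu)))$ bits of each value and of each coordinate of $x^0$. The test in Line~\ref{line:split} is an exact inertia computation for a rational matrix. The cost bound follows.
\end{proof}

\subsection{The randomized cross algorithm}
Algorithm~\ref{alg:cross} is one sweep of cross approximation \cite{ttcross}, with random columns and with rows of locally maximal volume. For $a\in\Z^A$ and $y\in[-1,1]^{A^c}$, we write $(a,y)$ for the corresponding point of $\Omega$. The computed values of a function $G$ are denoted by $\tilde G$.

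\begin{algorithm}[ht]
\caption{Randomized cross sweep}\label{alg:cross}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a function $G$, a dimension tree, the grid $\Z$, and integers $r,N$.
\STATE For each leaf $\{i\}$, set $J_{\{i\}}=\Z$ and let $u_{\{i\}}$ be the unit vector indexed by $z_i$.
\FOR{each node $A\ne[d]$ with children $A_1,A_2$, from the leaves upward}
\STATE Draw $y^1,\dots,y^N$ independently and uniformly from $[-1,1]^{A^c}$.
\STATE Form the rows $B_a=(\tilde G(a,y^l))_{l\le N}$ for $a\in J_{A_1}\times J_{A_2}$.
\STATE Compute $J_A\subset J_{A_1}\times J_{A_2}$ and the coefficients $c_{aj}$ by Lemma~\ref{lem:vol}(iii).
\STATE Set $u_{A,j}=\sum_{a=(a_1,a_2)}c_{aj}\,u_{A_1,a_1}u_{A_2,a_2}$ for $j\in J_A$.
\ENDFOR
\STATE \textbf{Output:} $\hat G=\sum_{a_1,a_2}\tilde G(a_1,a_2)\,u_{A_1,a_1}u_{A_2,a_2}$, where $A_1,A_2$ are the children of the root.
\end{algorithmic}
\end{algorithm}

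\begin{theorem}\label{thm:cross}
Let $G$ be holomorphic on $U^d$ and real on $\Omega$, with $|G|\le1$. Let $0<\eta<1$. Suppose that $|\tilde G-G|\le\eta$ at all queried points and that, for each node $A$, the function $G$ is within $\eta$ on $\Omega$ of a real function of separation rank at most $r$ across $A$. If $N\ge C(r+\ln(d/\gamma))$, then with probability at least $1-\gamma/2$,
\begin{equation}\label{eq:crosserr}
\max_{\Z^d}|G-\hat G|\le9d\omega\,(2r)^d\big(6\sqrt N\eta\big)^{\alpha(1/2)} .
\end{equation}
\end{theorem}
\begin{proof}
Fix a node $A$ in the loop. Let $V$ be the span of the factors in the variables $A^c$ of the assumed approximation, so that $\dim V\le r$. The sets $\{v>1\}$, $v\in V$, form a class of VC dimension at most $r$ \cite{dudley}. By the $\epsilon$-net theorem \cite{blumer}, $C(r+\ln(d/\gamma))$ random points meet every such set of relative volume at least $1/4$, except with probability $\gamma/(2d)$. Assume this event for all nodes. Applying it to multiples of $\pm v$, we see that any positive bound on $|v|$ at the sample points also holds on half of the cube.

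For $a\in J_{A_1}\times J_{A_2}$, consider the residual
\[
R_a(y):=G(a,y)-\sum_{j\in J_A}c_{aj}G(j,y).
\]
It is bounded by $1+2r\le3r$ on $U^{A^c}$, and on the real cube it is within $3r\eta$ of some $v\in V$. The rows $B_a$ lie within $2\sqrt N\eta$ of an $r$-dimensional subspace. By Lemma~\ref{lem:vol}(iii),
\[
|v(y^l)|\le4(r+1)\sqrt N\eta+6r\eta\le14r\sqrt N\eta\qquad\text{for all }l.
\]
Hence $|R_a|\le17r\sqrt N\eta$ on half of the cube. Lemma~\ref{lem:small}, applied to $R_a/(3r)$, gives
\[
|R_a|\le\tau:=9r\omega\big(6\sqrt N\eta\big)^{\alpha(1/2)}\qquad\text{on all of }[-1,1]^{A^c}.
\]

It remains to sum the errors. Let $e_A$ be the supremum of $|G(z_A,y)-\sum_ju_{A,j}(z_A)G(j,y)|$ over $z_A\in\Z^A$ and $y\in[-1,1]^{A^c}$. It is zero at the leaves. By induction, $\|u_A\|_1\le(2r)^{|A|-1}$. Expanding in $A_1$, then in $A_2$, and then using the residual bound gives
\[
e_A\le e_{A_1}+(2r)^{|A_1|-1}e_{A_2}+(2r)^{|A|-2}\tau .
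\]
Thus $e_A\le(|A|-1)(2r)^{|A|-2}\tau$. The same step applies at the root, where the residual is replaced by the evaluation error $\eta\le\tau$. This proves \eqref{eq:crosserr}.
\end{proof}

The factor $(2r)^d$ in \eqref{eq:crosserr} affects only the number of bits required. It is affordable because the rank in Theorem~\ref{thm:rank} grows like a power of $\ln(1/\eta)$.

\section{Complexity of global optimization}\label{sec:complexity}
\subsection{Upper bounds}
\begin{proof}[Proof of Theorem~\ref{thm:gibbs}]
We truncate the exponential, so that the cost depends on $\ln M$ and not on $M$. Let
\[
k:=\lceil8/\delta+\ln(8/\theta)\rceil,\qquad p_k(w):=\sum_{i=0}^k\frac{(-w/\delta)^i}{i!},\qquad S:=3^{1/\delta}(M+2)^k .
\]
Then $g:=p_k/S$ satisfies $|g(w)|\le1$ for $|w|\le M+2$. For $w\in[-1,1]$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
|p_k(w)-e^{-w/\delta}|\le e^{1/\delta}\Big(\frac{e}{\delta(k+1)}\Big)^{k+1}\le e^{1/\delta-k}\le\frac\theta8e^{-1/\delta}.
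\end{equation}
Put $G:=g\circ f$, $m:=12s$, $n:=\lceil8d\Lambda/(\delta\theta)\rceil$ and $\eta:=2^{-\ell}$. Take $L$ and $r$ from Theorem~\ref{thm:rank}, and let $N:=\lceil C(r+\ln(d/\gamma))\rceil$.

We choose $\ell$ so that the right side of \eqref{eq:crosserr} is at most $\theta e^{-1/\delta}/(8S)$. The quantities $k$, $n$, $\ln S$ and $1/\alpha(1/2)$ are $Q^{\bigO(1)}$. Also $\ln r$ and $\ln N$ are $\bigO(s\ln(Q\ell))$, and $s\le d\le Q$. It therefore suffices that $\ell\ge Q^{c}\ln(Q\ell)$, which holds for some $\ell=Q^{\bigO(1)}$. With this choice, $r$, $N$ and the right side of \eqref{eq:kappa} are all $Q^{\bigO(s)}$.

Choose $\kappa$ satisfying \eqref{eq:kappa} with $\ln(1/\kappa)=Q^{\bigO(s)}$. Run Algorithm~\ref{alg:tree} for this $\kappa$, and then run Algorithm~\ref{alg:cross} on the resulting tree with fresh randomness. Set $\hat\psi:=S\hat G$. By Theorems~\ref{thm:rank}--\ref{thm:cross} and \eqref{eq:taylor}, with probability at least $1-\gamma$,
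\[
|\hat\psi(z)-\psi(z)|\le\frac\theta4e^{-1/\delta}\le\frac\theta4\psi(z)\qquad\text{for all }z\in\Z^d.
\]
For $y$ in the cell of $z$, Lemma~\ref{lem:basic}(ii) gives $|f(y)-f(z)|\le d\Lambda/n\le\delta\theta/8$. These two estimates imply \eqref{eq:relative}.

Algorithm~\ref{alg:cross} evaluates $G$ at most $dN\max\{n,r\}^2$ times. Since $|g'|\le1$ and $|\partial_if|\le\Lambda$, accuracy $\eta$ requires only $Q^{\bigO(1)}$ bits of each random coordinate and each function value. The remaining work is rational linear algebra on $Q^{\bigO(s)}$ bits. The total cost is $Q^{\bigO(s)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:gibbs} with $\theta=1/3$ and $\delta=\lceil Cd\Lambda/\varepsilon\rceil^{-2}$. Its cost is \eqref{eq:cost}. Since $n=\lceil24d\Lambda/\delta\rceil$, a large $C$ ensures
\begin{equation}\label{eq:delta}
\delta\,(d\ln(4n)+1)\le\varepsilon .
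\end{equation}
Assume \eqref{eq:relative}, so that $\hat\psi>0$. We prove part~2. Part~1 is the same argument with the quadratic term omitted.

For $z\in\Z$, let $y_i(z)$ be the point nearest to $x_i$ in the interval with midpoint $z$. Subtract a constant from each term $(y_i-x_i)^2/(2t)$ of $\phi$ so that its minimum over $[-1,1]$ is zero. Then $\min_\Omega\phi\le1$. Let $h_i(z)$ be the value of the $i$th term at $y_i(z)$. To keep the numbers short, put $\bar h_i:=\min\{h_i,3\}$. Let $w_i(z)$ be a power of two within a factor $2$ of $e^{-\bar h_i(z)/\delta}$, and define $\Psi(z):=\hat\psi(z)\prod_iw_i(z_i)$.

We maximize successive marginals, as in \cite{chertkov}. Having fixed $\hat z_1,\dots,\hat z_{i-1}$, choose $\hat z_i$ to maximize the sum of $\Psi$ over the remaining coordinates. This requires $dn$ sums of the form \eqref{eq:contract}. Each choice retains at least a fraction $1/n$ of the current sum, so $\Psi(\hat z)\ge n^{-d}\max\Psi$.

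Put $\hat y:=(y_i(\hat z_i))_{i\le d}$. Apply \eqref{eq:relative} in the cell of $\hat z$ and in a cell containing a minimizer of $\phi$. This gives
\[
\tfrac43\,2^d\exp\Big(-\frac{f(\hat y)+\sum_i\bar h_i(\hat z_i)}\delta\Big)\ge\Psi(\hat z)\ge\tfrac23\,(2n)^{-d}\exp\Big(-\frac{\min_\Omega\phi}\delta\Big).
\]
By \eqref{eq:delta}, $f(\hat y)+\sum_i\bar h_i(\hat z_i)\le\min_\Omega\phi+\varepsilon<2$. Since $f\ge-1$, no $\bar h_i(\hat z_i)$ equals $3$. The left side is therefore $\phi(\hat y)$.
\end{proof}

\subsection{Lower bounds}
In \cite{zhang}, the success of TT-IPP is attributed to Sobolev smoothness and low rank. Part~(i) below shows that these properties alone give no guarantee. It uses the hidden-vertex construction for ridge functions \cite{doerr}. The remaining parts concern the parameters in \eqref{eq:cost}, and the last two are routine reductions.

\begin{proposition}\label{prop:lower}
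Consider randomized algorithms that find an $\varepsilon$-minimizer with probability at least $2/3$.
\begin{enumerate}
\item[(i)] There are $C^\infty$ functions $\Omega\to[-1,0]$ with $s=1$ for which $\varepsilon=1/3$ requires at least $e^{d/8}/2-1$ exact evaluations. Their derivatives of each order $l$ are at most $C_ld^{-l}$, and their Gibbs densities satisfy \eqref{eq:relative} with TT rank $\bigO(d/(\delta\theta))$.
\item[(ii)] Under Assumptions~\ref{as:analytic} and~\ref{as:rank} with $s=1$, the same number of evaluations is required if their precision is at most $(e^{\pi/(4\rho)}-1)\log_2M$ bits.
\item[(iii)] For $s=\rho=1$ and $M=5$, no algorithm has cost polynomial in $d$ and $\ln(1/\varepsilon)$, unless $\mathrm{NP}\subset\mathrm{BPP}$.
\item[(iv)] For $\rho=1$, no algorithm has cost $K(s)(d\ln M/\varepsilon)^{o(s)}$ with $K$ computable, unless the randomized exponential time hypothesis fails.
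\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The last result shows that the Hessian condition is forced by the method. If $\psi$ has relative approximations of rank $\bigO(\delta^{-a})$ along a tree as $\delta\to0^+$, then the Hessian blocks of that tree have rank at most $2a$.

\begin{proposition}\label{prop:necessary}
Let $f\in C^2(\Omega)$, and suppose $\nabla^2f[A,A^c]$ has rank $s$ at an interior point. There is $c_f>0$ such that, for all small $\delta$, every $\hat\psi:\Omega\to\R$ with $|\hat\psi-\psi|\le\psi/2$ has rank at least $c_f\delta^{-s/2}$ as a matrix indexed by $(x_A,x_{A^c})$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:necessary}.
\end{proof}

\section{Conclusions}\label{sec:concl}
Compressing the Gibbs density, as proposed in \cite{zhang}, leads to a polynomial-time method for zeroth-order global optimization whenever the objective is analytic and its Hessian has off-diagonal blocks of bounded rank along some tree. The tree need not be known. The recovered density is accurate at every point, so it solves all proximal subproblems at once.

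This is a complexity result, and we report no experiments. The constant in the exponent is large, and the algorithm uses polynomially many bits per evaluation. Proposition~\ref{prop:lower}(ii) shows that some growth in precision is unavoidable, but it leaves a wide gap. The rank condition must hold exactly, or up to a perturbation below the precision of the evaluations. The theorems concern the algorithms given here, and not the floating-point implementation of TT-IPP. It remains open whether polylogarithmic precision suffices when $M$ is polynomial in $d$, and whether rapid decay of the singular values of the Hessian blocks can replace bounded rank.

\appendix
\section{Additional proofs}
\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}
For (i), let $l:=\omega-1$, let $P(z):=\sum_{i\le l,\ i\text{ odd}}z^i/i$, and put $\chi(z):=P(z/q)/P(1)$. Then $P(1)\ge\frac12\ln\omega\ge10/\rho$, and the assertions on $[-q,q]$ are immediate.

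Let $|z|\le1$. Clearly $|\operatorname{Re}P(z)|\le P(1)$. The partial sums of $\sum_i\sin(i\vartheta)/i$ are classically bounded by $2$. Subtracting the even terms and using the maximum principle gives $|\operatorname{Im}P(z)|\le3$. Since $1/q=1+1/l$ and $(q^{-i}-1)/i$ increases with $i$,
\[
|P(z/q)-P(z)|\le\sum_{i\le l}\frac{q^{-i}-1}{i}\le q^{-l}-1<2 .
\]
Hence $\operatorname{dist}(\chi(z),[-1,1])<5/P(1)\le\rho/2$.

For (ii), fix all variables but one, and let $a_l$ be the Chebyshev coefficients of the resulting function. The Bernstein ellipse with parameter $1+\rho$ lies in $U_\rho$. Since $\min\{1,y\}\le y^{1/\ln M}$,
\[
|a_l|\le2\min\{1,M(1+\rho)^{-l}\}\le2e\,(1+\rho)^{-l/\ln M}.
\]
The derivative is at most $\sum_ll^2|a_l|\le C(\ln M/\rho)^3$ on $[-1,1]$.

\subsection{Proof of Lemma~\ref{lem:small}}\label{app:small}
We may assume $0<\nu<1$. Fix an interior point $x$. A uniform point of the cube can be written as $x+\tau(b-x)$, where $b$ is a random boundary point and $\tau\in[0,1]$ is independent of $b$ with density $l\tau^{l-1}\le d$. Hence, for some $b$, the bound $|h|\le\nu$ holds on a fraction at least $p/d$ of the segment from $x$ to $b$. Define
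\[
h_1(w):=h\Big(\frac{x+b}2+\chi(w)\frac{b-x}2\Big).
\]
This function is holomorphic near the closed unit disc and bounded by $1$, and $h_1(-q)=h(x)$. The closed set $E:=\{w\in[-q,q]:|h_1(w)|\le\nu\}$ has measure at least $\mu:=2p/(\omega d)$.

For an integer $K\ge1$, choose $-q<w_1<\dots<w_K$ in $E$ with $|w_i-w_j|\ge|i-j|\mu/K$. Let $B(w):=\prod_i(w-w_i)/(1-w_iw)$, so that $|B|=1$ on the unit circle. At $w=-q$, the residue theorem gives
\[
h_1(w)=\frac{B(w)}{2\pi\mathrm i}\oint_{|z|=1}\frac{h_1(z)\,dz}{B(z)(z-w)}+\sum_{i=1}^K\frac{h_1(w_i)B(w)}{(w-w_i)B'(w_i)} .
\]
Each factor of $B(w)$ has modulus at most $2q/(1+q^2)\le e^{-1/(2\omega^2)}$. Also $|B(w)/(w-w_i)|\le1/(1-q^2)\le\omega$. The separation of the nodes gives
\[
\sum_i\frac1{|B'(w_i)|}\le\sum_i\frac{(2K/\mu)^{K-1}}{(i-1)!\,(K-i)!}=\frac{(4K/\mu)^{K-1}}{(K-1)!}\le(4e/\mu)^K .
\]
Thus $|h(x)|\le\omega e^{-K/(2\omega^2)}+\omega\nu(4e/\mu)^K$, and this also holds for $K=0$.

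Take $K:=\lfloor\ln(1/\nu)/\ln(15\omega d/p)\rfloor$. Since $2e^2<15$, we have $\nu(4e/\mu)^K\le e^{-K}$. Hence $|h(x)|\le2\omega e^{-K/(2\omega^2)}\le3\omega\nu^{\alpha(p)}$. Boundary points follow by continuity.

For the last assertion, define $\nu_0$ by $3\omega\nu_0^{\alpha(p)}=\sup_{[-1,1]^l}|h|$. If $\{|h|<\nu_0\}$ had probability greater than $p$, so would $\{|h|\le\nu\}$ for some $\nu<\nu_0$. This contradicts the first assertion.

\subsection{Proof of Lemma~\ref{lem:vol}(iii)}\label{app:vol}
Start with $\min\{r,\rank B\}$ independent rows. Exchange one row for another whenever this more than doubles the volume that they span. Nonzero squared volumes are rational numbers of polynomial length, so the process stops in polynomial time, at a set $J$.

Let $c_{aj}$ be the coefficients of the orthogonal projection of $B_a$ onto these rows. Exchanging $j$ for $a$ multiplies the volume by at least $|c_{aj}|$, so $|c_{aj}|\le2$. Suppose that the residual of $B_a$ has norm $e_a>0$. Then $|J|=r$. Let $W$ be the Gram matrix of the rows in $J':=J\cup\{a\}$. Its least eigenvalue is at most $(r+1)\nu^2$, and $\operatorname{vol}(J')=e_a\operatorname{vol}(J)$. Hence
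\[
\frac1{(r+1)\nu^2}\le\operatorname{tr}W^{-1}=\sum_{j\in J'}\frac{\operatorname{vol}(J'\setminus\{j\})^2}{\operatorname{vol}(J')^2}\le\frac{4(r+1)}{e_a^2},
\]
which gives $e_a\le2(r+1)\nu$.

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
For $v\in\{\pm1\}^d$, let $f_v(x):=-a(\langle v,x\rangle/d)$, where $a:[-1,1]\to[0,1]$ and $a(1)=1$. Its Hessian has rank at most one.

For (i), take $a$ smooth and zero on $[-1,1/2]$. Choose $v$ uniformly, and run an algorithm with $N$ queries against the oracle that always answers $0$. By Hoeffding's inequality, all queries and the output satisfy $\langle v,x\rangle\le d/2$, except with probability $(N+1)e^{-d/8}$. When they do, the run is a valid run on $f_v$, and its output is not a $1/3$-minimizer. This gives the lower bound. The derivative bounds follow from the chain rule. On a grid with $n=\bigO(1/(\delta\theta))$, the values of $\psi$ satisfy \eqref{eq:relative}. Each partial sum of $\langle v,z\rangle$ takes at most $dn$ values, which bounds the TT rank.

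For (ii), take $a(\tau):=M^{1-\exp(\pi(1-\tau)/(2\rho))}$. For $|\operatorname{Im}\tau|<\rho$, the inner exponential has positive real part. Hence $|a|\le M$ there, and Assumption~\ref{as:analytic} holds. For $\tau\le1/2$ we have $a(\tau)\le M^{1-e^{\pi/(4\rho)}}\le1/3$. The answer $0$ is then within the allowed error, and the previous argument applies.

For (iii), let $b_1,\dots,b_d$ be a \textsc{Partition} instance of positive integers with sum $S$. Put
\[
f(x):=\frac{\langle b,x\rangle^2}{2S^2}+\frac1{2d}\sum_i(1-x_i^2).
\]
The assumptions hold with $s=\rho=1$ and $M=5$. If a partition exists, then $\min f=0$. Otherwise, for each $x$, either some $1-|x_i|$ is at least $1/(2S)$, or rounding $x$ to a vertex shows that $|\langle b,x\rangle|\ge1/2$. In both cases $f(x)\ge1/(8dS^2)$. An accuracy $\varepsilon$ of polynomial bit length therefore decides the instance.

For (iv), take a graph on an odd number $n$ of vertices. For $a\in\{1,\dots,n\}$, let $\tau_a:=-1+2a/n$ and
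\[
D_a(\tau):=\frac1n\sum_{|l|\le(n-1)/2}e^{\mathrm i\pi l(\tau-\tau_a)} .
\]
These functions are real on $\R$, and $\sum_aD_a^2=1$ by Parseval's identity. Moreover, $D_a(\tau_a)=1$, and $|D_a|\le e^{\pi n/2}$ on $U_1$. With $d=s$, put
\[
f(x):=-\binom s2^{-1}\sum_{i<j}\ \sum_{(a,b)\text{ adjacent}}D_a(x_i)^2D_b(x_j)^2 .
\]
Both assumptions hold, with $\ln M=\bigO(n)$. The value $-f(x)$ is the expected fraction of adjacent pairs among $s$ independent random vertices. Hence $\min f=-1$ if the graph has an $s$-clique, and $\min f\ge-1+2/s^2$ otherwise. An algorithm of the stated cost would decide $s$-\textsc{Clique} in time $K'(s)n^{o(s)}$. By the reduction in \cite{chen}, this contradicts the randomized exponential time hypothesis.

\subsection{Proof of Proposition~\ref{prop:necessary}}\label{app:necessary}
Translate the point to $0$, and restrict $f$ to variables $u,v\in\R^s$ from $A$ and $A^c$ such that $f_{uv}(0)$ is invertible. Let $a(u):=K\norm u^2/2-\langle f_u(0),u\rangle$. For $K$ large and $v$ small, $f(\cdot,v)+a$ is $1$-strongly convex on a fixed ball. Let $u(v)$ be its minimizer and $b(v)$ its minimum value. By the implicit function theorem, $v\mapsto u(v)$ is a local diffeomorphism.

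For any fixed $R$, we can therefore choose at least $c_f\delta^{-s/2}$ points $v_i$ such that the points $u_i:=u(v_i)$ are distinct and lie on a lattice of spacing $R\sqrt\delta$. The matrix with entries $e^{-a(u_i)/\delta}\psi(u_i,v_j)e^{b(v_j)/\delta}$ has unit diagonal. By strong convexity, its other entries are at most $e^{-\|u_i-u_j\|^2/(2\delta)}$. For $R$ large, depending only on $s$, its off-diagonal row sums are below $1/3$. The matrix remains strictly diagonally dominant when $\psi$ is replaced by $\hat\psi$. Hence $[\hat\psi(u_i,v_j)]$ is nonsingular.

\end{document}
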